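\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\title{Zero Queueing for Multi-Server Jobs with Locality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-server job holds several servers at once, and data locality restricts which servers it may use. Wang, Xie and Harchol-Balter asked which server needs, loads and topologies allow zero queueing. We study this question for Poisson arrivals, any finite number of classes and general service times with finite mean. Policies are non-preemptive and know the arrival rates and service distributions.

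We define an effective load $\ell^*$ by a linear program and show that, under every policy, some class queues with probability at least $1-1/\ell^*$. The threshold $\ell^*=1$ is sharp on \emph{diffuse} topologies, where needs are large and jobs with substantially overlapping server sets are rarely present together. There, zero queueing is achievable whenever $\limsup\ell^*<1$. In a regular diffuse system whose jobs need $m$ out of $d$ compatible servers, the critical load is therefore $\rho=1-m/d$.

A second sufficient condition applies to every topology and to heavy traffic. For regular systems it gives queueing probability $O(\sqrt{m/((1-\rho)d)})$ once $(1-\rho)d/m$ exceeds a constant times $\log(2/(1-\rho))$. Conversely, almost all of the load must queue in a stable regular system when $(1-\rho)d/m\to0$. Under a third-moment bound, our policies also make the mean waiting time vanish.
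\end{abstract}

\section{Introduction}

A large service system can be highly utilized while almost no arrival waits. For the M/M/$n$ queue, Halfin and Whitt \cite{HW} located the load at which this \emph{zero queueing} property is lost. Wang, Xie and Harchol-Balter \cite{WXH} took up the question for \emph{multi-server jobs}, which occupy many servers simultaneously. With load $1-\Theta(n^{-\alpha})$ and largest server need $\Theta(n^\gamma)$, they proved that first-come-first-served (FCFS) has zero queueing when $2\alpha+\gamma<1$. Their model has a fixed number of classes and exponential service times, and every job can use every server.

In a real cluster, a job can run only where its data or hardware is located. The paper \cite{WXH} lists general service times and such network structure among its open problems. We treat the two together:
\begin{quote}
\emph{If each job needs many servers from its own compatible set, for which needs, loads and topologies can a scheduler achieve zero queueing?}
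\end{quote}

Counting compatible servers does not settle this. Suppose each job needs $m$ out of $d=4m$ compatible servers, with $m$ large. If the compatible sets are disjoint blocks, each block is a four-server queue, and zero queueing is impossible at any fixed positive load. If the compatible sets are the lines of a finite affine plane, with equal traffic on all lines, we show that zero queueing is achievable at every load below $3/4$ and at no load above $3/4$.

\subsection*{Our results}

We allow any finite number of classes, Poisson arrivals, and class-dependent service distributions with finite mean. Jobs are neither preempted nor migrated. Zero queueing will mean that the system is stable and the queueing probability of every class vanishes, uniformly over classes.

Our conditions concern an \emph{allocation} $x$. Here $x_{is}$ is the intended probability that a class~$i$ job uses server $s$, and $\rho_s$ is the resulting load on $s$.

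\subsubsection*{A necessary condition}
A job that starts on arrival can use only idle servers, and Poisson arrivals see time averages. This suggests the constraint $x_{is}\le1-\rho_s$ and the \emph{effective load}
\[
\ell^*=\min_x\max_{i,s}\,(x_{is}+\rho_s).
\]
Theorem~\ref{thm:nec} shows that under every policy some class queues with probability at least $1-1/\ell^*$.

\subsubsection*{A sharp threshold on diffuse topologies}
Our main result is that this static constraint is also sufficient, with any fixed margin, when needs are large and substantially overlapping jobs are rarely present together (Theorem~\ref{thm:overlap} and Corollary~\ref{cor:sharp}). No symmetry, randomness or expansion is assumed, and service times enter the criterion only through their means. For regular diffuse systems the criterion reads
\[
\rho<1-\frac md.
\]
This has the form of the \emph{stability} condition of \cite{WXH}, with $d$ in place of $n$.

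\subsubsection*{Arbitrary topologies and heavy traffic}
Theorem~\ref{thm:all} drops every assumption on overlaps, at the price of a larger margin. Let $\kappa=\max_{i,s}x_{is}/(1-\rho_s)$ and $\eps=\min_s(1-\rho_s)>0$. If $\kappa\log(2/\eps)$ is below an absolute constant, every class can be given queueing probability $O(\sqrt\kappa)$. The constant does not depend on the number of servers, the number of classes or the service distributions. For regular systems with $d=\Theta(n^\zeta)$, the boundary of zero queueing is then
\[
\alpha+\gamma=\zeta,
\]
whatever the topology (Corollary~\ref{cor:heavy}). At constant load we also obtain, for all topologies, a necessary and sufficient condition for zero queueing that survives constant-factor increases in the needs (Corollary~\ref{cor:robust}).

Under a third-moment bound, both sufficient conditions come with bounds on the mean waiting time. These are results about what a scheduler can achieve. Our policy is not FCFS, it uses the arrival rates and service distributions, and it sometimes idles servers on purpose.

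\subsection*{Technical challenges and our approach}

Under locality constraints, the total number of idle servers does not determine whether a job fits. Multi-server jobs also release servers in synchronized groups. With nearly deterministic service times, such synchronization can persist for a long time.

We design the policy so that \emph{each server, viewed alone, is exactly an alternating renewal process} within long epochs. Servers are then dependent only through the jobs that they share. This dependence is controlled by two inequalities for a single server that hold for every service distribution (Lemma~\ref{lem:energy}).

A second difficulty is that there may be very many classes, each of them rare. Our scheduler never looks at how many jobs are waiting. It scans each deferred arrival stream at a speed set by the servers. Queue lengths then stay conditionally Poisson, and the waiting-time bound does not deteriorate for rare classes.

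\section{Related Works}

\subsubsection*{Multi-server job models}
The closest work is \cite{WXH}. Hong and Wang \cite{HongWang} sharpened its queueing probability bound and found the order of the mean waiting time in a heavier regime, for exponential service times. Anselmi and Doncel \cite{AD} allow general service times. For a fixed number of classes, they partition the servers by class and obtain vanishing queueing probability in the subcritical and Halfin--Whitt regimes. Stability under FCFS is studied in \cite{GHS,BOAM}. All of these works let every job use every server.

\subsubsection*{Diminishing queueing probability in other models}
Compatibility constraints have been studied extensively for single-server jobs. Vanishing delay is known on expanders \cite{TX} and on suitably well-connected graphs \cite{MBL,WZS}. Among these, Weng, Zhou and Srikant \cite{WZS} treat bipartite graphs with exponential service times up to the sub-Halfin--Whitt regime. Rutten and Mukherjee \cite{RM} removed expansion assumptions from the mean-field analysis of power-of-$d$ routing at constant load. Without constraints, Liu and Ying \cite{LY} showed that load balancing achieves zero waiting beyond the Halfin--Whitt regime. Weng and Wang \cite{WW} study parallel jobs whose tasks need not run simultaneously.

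\subsubsection*{Sources of the techniques}
Constraints of the type $x_{is}\le1-\rho_s$, and proposal probabilities of the type $x_{is}/(1-\rho_s)$, are familiar in online stochastic matching \cite{PPSW,KSSW}. They are combined with pivotal sampling in \cite{AAPS}. Gamarnik and Goldberg \cite{GG} use artificial jobs to turn servers into renewal processes. Leaving waiting jobs unexamined, so that they remain Poisson, is a device from the analysis of FCFS matching \cite{AW} and accumulating priority queues \cite{STZ}. The function $p$ in Section~\ref{sec:prelim} is a $p$-function in Kingman's sense \cite{KingReg}. We know of no reference for Lemma~\ref{lem:energy}, and we prove it in full.

\section{Model}

There are $n$ servers and $K<\infty$ classes. Class~$i$ jobs arrive as a Poisson process of rate $\lambda_i>0$. Each needs any $m_i\ge1$ servers from a nonempty set $N_i$ of size $d_i$. It holds them simultaneously, without interruption, for a time distributed as $S_i>0$, where $\E S_i<\infty$. Arrival processes and service times are independent. Write $a_i=\lambda_i\E S_i$. In asymptotic statements all parameters, including $K$, may depend on $n$.

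A \emph{policy} decides when and where jobs start. It may randomize and may use the model parameters. It sees neither future arrivals nor the service times of unfinished jobs. The system starts empty. Let $Q_i(t)$ be the number of waiting class~$i$ jobs, and define
\begin{align*}
P_i&=\limsup_{T\to\infty}\frac{\E[\text{number of class $i$ arrivals in $[0,T]$ not started on arrival}]}{\lambda_iT},\\
W_i&=\limsup_{T\to\infty}\frac1{\lambda_iT}\int_0^T\E Q_i(t)\,dt.
\end{align*}
These are the long-run queueing probability and, in the form given by Little's law, the mean waiting time. Put $P_Q=\max_iP_i$ and $W=\max_iW_i$.

A nonnegative process $Y$ is \emph{tight on average} if $\limsup_TT^{-1}\int_0^T\Pr(Y(t)>q)\,dt\to0$ as $q\to\infty$. A policy is \emph{stable} if every $Q_i$ is tight on average. \emph{Zero queueing is achievable} for a sequence of systems if, for all large $n$, there are stable policies with $P_Q\to0$.

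Only the bounds on $W$ use the following condition, in which $\tau_0$ is a time scale:
\begin{equation}\tag{M}\label{eq:M}
\E S_i^3\le\tau_0^2\,\E S_i\quad\text{for all }i.
\end{equation}
By Cauchy--Schwarz it implies $\E S_i^2\le\tau_0\E S_i$.

\subsubsection*{Allocations}
An \emph{allocation} is an array $x_{is}\ge0$ with $x_{is}=0$ for $s\notin N_i$ and $\sum_sx_{is}=m_i$. Set
\[
\rho_s=\sum_ia_ix_{is},\qquad \eps_s=1-\rho_s,\qquad \eps=\min_s\eps_s,\qquad
\ell^*=\min_x\max_{i,s}(x_{is}+\rho_s).
\]
For an allocation with $\eps>0$, define
\[
\kappa=\max_{i,s}\frac{x_{is}}{\eps_s},\qquad
o_{ik}=\sum_s\frac{x_{is}}{m_i}\,\frac{x_{ks}}{\eps_s},\qquad
\chi=\max_i\Big(\max_s\frac{x_{is}}{m_i\eps_s}+\sum_ka_ko_{ik}^2\Big).
\]
Informally, $o_{ik}$ is the share of the idle servers useful to class~$i$ that one class~$k$ job takes.

\subsubsection*{Topologies}
A system is \emph{balanced} with load $\rho<1$ if the uniform allocation $x_{is}=m_i/d_i$, $s\in N_i$, has $\rho_s=\rho$ for all $s$. It is \emph{regular} if, in addition, $m_i=m$ and $d_i=d$ for all $i$.

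A system is \emph{$\omega$-diffuse} if for every class $i$,
\[
m_i\ge1/\omega\qquad\text{and}\qquad\sum_{k:\,|N_i\cap N_k|>\omega m_i}a_k\le\omega.
\]
The sum ranges over all classes, including $k=i$. It is the mean number of jobs substantially overlapping $N_i$ that would be present if no job waited. A sequence of systems is \emph{diffuse} if its members are $\omega_n$-diffuse with $\omega_n\to0$.

\section{Main Results}

\begin{theorem}[\textbf{Necessary Condition}]\label{thm:nec}
\leavevmode
\begin{enumerate}
\item[(a)] In every system, every policy has $P_Q\ge1-1/\ell^*$.
\item[(b)] In a balanced system, let $f_i=a_im_i/(\rho n)$ be the share of the load due to class~$i$. Every stable policy satisfies
\[
\sum_if_i\,\frac{m_i}{d_i}\,(1-P_i)\le1-\rho.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Small Overlap}]\label{thm:overlap}
For each $\delta\in(0,1)$ there are constants $c_\delta,C_\delta>0$ with the following property. If an allocation has $\eps>0$, $\kappa\le1-\delta$ and $\chi\le c_\delta\eps^3$, then some stable policy has
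\[
P_Q\le C_\delta\,\chi^{1/4}.
\]
Under \eqref{eq:M}, the policy can be chosen so that also $W\le C_\delta\tau_0(\chi/\eps^3)^{1/4}$.
\end{theorem}

\begin{corollary}[\textbf{Sharp Threshold}]\label{cor:sharp}
For a diffuse sequence of systems, zero queueing is achievable if $\limsup\ell^*<1$ and is not achievable if $\limsup\ell^*>1$. In the first case, if \eqref{eq:M} holds with bounded $\tau_0$, then $W\to0$ can be achieved simultaneously. For regular systems, $\ell^*=\rho+m/d$.
\end{corollary}

\begin{theorem}[\textbf{Arbitrary Topology}]\label{thm:all}
There are absolute constants $c,C>0$ with the following property. If an allocation has $\eps>0$ and $\kappa\log(2/\eps)\le c$, then some stable policy has
\[
P_Q\le C\sqrt\kappa.
\]
Under \eqref{eq:M}, the policy can be chosen so that also $W\le C\tau_0\sqrt\kappa$.
\end{theorem}

\begin{corollary}[\textbf{Heavy Traffic}]\label{cor:heavy}
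Consider balanced systems with $1-\rho=\Theta(n^{-\alpha})$, $\max_im_i=\Theta(n^\gamma)$ and, uniformly in $i$, $d_i=\Theta(n^\zeta)$.
\begin{enumerate}
\item[(a)] If $\alpha+\gamma<\zeta$, there are stable policies with $P_Q=O(n^{-(\zeta-\alpha-\gamma)/2})$. Under \eqref{eq:M} with bounded $\tau_0$, the same bound can be achieved for $W$ simultaneously.
\item[(b)] Suppose $\alpha+\gamma>\zeta$ and, for some fixed $c'>0$, the classes with $m_i\ge c'n^\gamma$ carry a share at least $c'$ of the load. Then their load-weighted queueing probability tends to $1$ under all stable policies.
\end{enumerate}
\end{corollary}

\begin{corollary}[\textbf{Robust Zero Queueing}]\label{cor:robust}
For any sequence of systems, the following are equivalent.
\begin{enumerate}
\item[(i)] For every integer $b\ge1$ and every $r\in(0,1)$, zero queueing is achievable after all needs are multiplied by $b$ and all arrival rates by $r/b$.
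\item[(ii)] There are allocations with $\max_{i,s}x_{is}\to0$ and $\limsup\max_s\rho_s\le1$.
\end{enumerate}
\end{corollary}

\section{Proofs for the Sufficient Conditions}

Section~\ref{sec:prelim} collects two tools and Section~\ref{sec:policy} defines the policy. Section~\ref{sec:proofs} proves Theorems~\ref{thm:overlap} and~\ref{thm:all}. Constants $C$ and $C_\delta$ may change from line to line.

\subsection{Preliminaries on rounding and on a single server}\label{sec:prelim}

The following result is due to Srinivasan \cite{Srin}. The underlying procedure is also known as pivotal sampling \cite{DT}.

\begin{lemma}[Dependent rounding]\label{lem:round}
Let $q_1,\dots,q_n\in[0,1]$ have integer sum $m$. There is a random set $A$ of exactly $m$ elements such that $\Pr(s\in A)=q_s$ for all $s$, and $\Pr(A'\subseteq A)\le\prod_{s\in A'}q_s$ for all sets $A'$.
\end{lemma}

Let $\nu$ be a measure on $(0,\infty)$ with finite mass $|\nu|$ and finite first moment. Consider a server that, while available, becomes occupied for a duration in $d\sigma$ at rate $\nu(d\sigma)$. Let $R(t)$ be its remaining occupation time and $I(t)=\one\{R(t)=0\}$. Put
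\[
u=\Big(1+\int\sigma\,\nu(d\sigma)\Big)^{-1}.
\]
The stationary law of $R$ has an atom $u$ at $0$ and density $u\,\nu((r,\infty))$ at $r>0$.

Let $p(r)=\Pr(I(r)=1\mid I(0)=1)$, with $p(r)=0$ for $r<0$. The renewal theorem gives $p(r)\to u$. Conditioning on the first occupation shows that $p$ is Lipschitz on $[0,\infty)$, with
\begin{equation}\label{eq:back}
p'(r)=\int\big(p(r-\sigma)-p(r)\big)\nu(d\sigma)\quad\text{for almost every }r>0.
\end{equation}
Let $\widetilde N$ be the point process of start times and durations, minus its compensator $I(t-)\,dt\,\nu(d\sigma)$. The process $t'\mapsto p(t-t'-R(t'))$ is constant while the server is occupied, and it equals $I(t)$ at $t'=t$. So \eqref{eq:back} gives the pathwise identity
\begin{equation}\label{eq:rep}
I(t)=p(t-R(0))+\int_{(0,t]}\!\int\big(p(t-t'-\sigma)-p(t-t')\big)\,\widetilde N(dt',d\sigma).
\end{equation}

\begin{lemma}\label{lem:energy}
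Let $\Delta(\sigma)=\int_0^\infty(p(r-\sigma)-p(r))^2dr$. Then
\[
\int\Delta(\sigma)\,\nu(d\sigma)\le1\qquad\text{and}\qquad\Delta(\sigma)\le\sigma\ \text{ for all }\sigma>0.
\]
\end{lemma}

\begin{proof}
Take variances in \eqref{eq:rep} for a stationary server. This gives
\[
u(1-u)\ge u\int_0^t\!\int(p(r-\sigma)-p(r))^2\nu(d\sigma)\,dr,
\]
and the first claim follows as $t\to\infty$.

For the second, let $I,I'$ be independent copies that start available. Let $H_\sigma$ be the first $r\ge\sigma$ with $I(r)=I'(r-\sigma)=1$. The strong Markov property gives $p(r)p(r-\sigma)=\E\,p(r-H_\sigma)^2$. Hence, with $\Phi(T)=\int_{-\infty}^Tp^2$,
\[
\int_0^T(p(r-\sigma)-p(r))^2dr=2\E\big[\Phi(T)-\Phi(T-H_\sigma)\big]-\big[\Phi(T)-\Phi(T-\sigma)\big].
\]
The difference $\Phi(T)-\Phi(T-h)$ lies in $[0,h]$ and tends to $u^2h$. By dominated convergence, or by Fatou's lemma if $\E H_\sigma=\infty$,
\[
\Delta(\sigma)=2u^2\,\E H_\sigma-u^2\sigma.
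\]
Restart $I$ at $H_\sigma$ and $I'$ at $H_\sigma-\sigma$. A coincidence of the restarted copies at offset $\sigma'$ is a coincidence of the originals at offset $\sigma+\sigma'$. Thus $\E H_{\sigma+\sigma'}\le\E H_\sigma+\E H_{\sigma'}$, and $\Delta$ is subadditive.

By \eqref{eq:back}, Cauchy--Schwarz and the first claim, $\int_0^\infty(p')^2\le|\nu|$. Splitting the integral for $\Delta(\sigma)$ at $r=\sigma$ gives $\Delta(\sigma)\le\sigma+|\nu|\sigma^2$. So for every integer $j\ge1$,
\[
\Delta(\sigma)\le j\Delta(\sigma/j)\le\sigma+|\nu|\sigma^2/j.
\]
Let $j\to\infty$.
\end{proof}

\subsection{Our approach: the policy}\label{sec:policy}

Fix $\delta\in(0,1)$, an allocation with $\eps>0$ and $\kappa\le1-\delta$, and an epoch length $\tau$. Set
\[
y_{is}=\Big(1+\frac\delta2\Big)\frac{x_{is}}{\eps_s},\qquad
w_{is}=\frac{y_{is}}{m_i},\qquad
\theta=1-\frac\delta4,\qquad
\nu_s=\sum_i\lambda_iy_{is}\Pr(S_i\in\cdot).
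\]
Note that $y_{is}\le1-\delta/2$, so $y_{is}/\theta\le1-\delta/4$. Let $u_s,p_s,\Delta_s$ be the quantities of Section~\ref{sec:prelim} for $\nu_s$. Then $u_s=\eps_s/(1+\delta\rho_s/2)$, and
\begin{equation}\label{eq:pi}
\pi_{is}:=w_{is}u_s=\frac{x_{is}}{m_i}\Big(1+\frac{\delta u_s}2\Big),\qquad
\sum_s\pi_{is}=1+\eta_i,\qquad
\eta_i:=\frac\delta2\sum_s\frac{x_{is}}{m_i}u_s\in\Big[\frac{\delta\eps}3,\frac12\Big].
\end{equation}

A \emph{launch} of class~$i$ occupies a set of servers with a real class~$i$ job or with a \emph{dummy}. A dummy keeps its servers unused for a time drawn from the law of $S_i$. A server is \emph{available}, written $I_s(t)=1$, if it is neither in a launch nor in a pause (rule~4 below). Define
\[
Z_i(t)=\sum_sw_{is}I_s(t),\qquad v_i(t)=Z_i(t)\,\one\{Z_i(t)\ge\theta\}.
\]
Class~$i$ is \emph{open} if $Z_i\ge\theta$ and \emph{closed} otherwise. The policy has four rules, each of which uses the state just before the decision.

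\begin{enumerate}
\item \textbf{Timing.} A class~$i$ arrival is launched at once with probability $\min(1,v_i)$. Otherwise it waits and receives the ticket $D_i^{\rm in}(t)=\int_0^t(1-v_i)^+$. A counter $D_i^{\rm out}$ starts at $0$ and grows at speed $(v_i-1)^+$ whenever the backlog $B_i=D_i^{\rm in}-D_i^{\rm out}$ is positive. A waiting job is launched when the counter reaches its ticket. While $B_i=0$, class~$i$ dummies are launched at rate $\lambda_i(v_i-1)^+$.

\item \textbf{Placement.} Each launch from rule~1 picks its servers by Lemma~\ref{lem:round}, with $q_s=y_{is}I_s/Z_i$. The class is open at that moment, so $q_s\le1$, and $\sum_sq_s=m_i$.

\item \textbf{Closed classes.} While class~$i$ is closed, each available server $s$ launches a class~$i$ dummy on itself alone, at rate $\lambda_iy_{is}$.

\item \textbf{Epochs.} At times $0,\tau,2\tau,\dots$, all running or pending pauses are cancelled. Each server $s$ then draws an independent pause length from the stationary law of $R$ for $\nu_s$. The pause begins when the server's current launch ends, or immediately if there is none.
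\end{enumerate}

Typically $Z_i$ is close to $1+\eta_i$. Almost every arrival then starts at once, and the surplus $\eta_i$ clears the backlog.

\subsection{Proofs}\label{sec:proofs}

We first compute the launch rates (Lemma~\ref{lem:rates}) and bound the correlations between servers (Lemma~\ref{lem:var}). Lemma~\ref{lem:queue} converts such bounds into bounds on $P_i$ and $W_i$, which yields Theorem~\ref{thm:overlap}. Theorem~\ref{thm:all} also needs a tail bound (Lemma~\ref{lem:tail}), which we prove last.

\subsubsection*{Launch rates and correlations}

Let $\cG_t$ record the launches made and pauses drawn up to time $t$, including their full durations. It does not record the arrivals of jobs that are still waiting.

\begin{lemma}\label{lem:rates}
With respect to $(\cG_t)$:
\begin{enumerate}
\item[(a)] Class~$k$ launches containing $s$ occur at rate $\lambda_ky_{ks}I_s$. The duration of a class~$k$ launch has the law of $S_k$, independently of its server set and of the past.
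\item[(b)] For $s\notin A'$, class~$k$ launches containing $\{s\}\cup A'$ occur at rate at most
\[
\lambda_ky_{ks}I_s\prod_{s'\in A'}(y_{ks'}I_{s'}/\theta).
\]
\item[(c)] Given $\cG_t$, the queue length $Q_k(t)$ is Poisson with mean $\lambda_kB_k(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each arrival an independent uniform mark in $[0,1]$, and launch it at once exactly when its mark is at most $v_k$. Class~$k$ arrivals form a Poisson process of intensity $\lambda_k$ on $[0,\infty)\times[0,1]$.

Call a location $(t',\xi)$ \emph{examined} at time $t\ge t'$ if $\xi\le v_k(t'-)$ or $D_k^{\rm in}(t')\le D_k^{\rm out}(t)$. A real job is launched exactly when the examined region reaches it. The area of this region grows at rate $\min(1,v_k)+(v_k-1)^+\one\{B_k>0\}$.

Between consecutive launches or epoch boundaries, the examined regions of all classes grow deterministically given the recorded history. Apply the strong Markov property of the Poisson process at these successive events. By induction, the arrivals outside the examined regions remain independent Poisson processes given $\cG_t$.

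The waiting jobs are the points in the unexamined part of $[0,t]\times[0,1]$, whose area is $B_k(t)$. This proves (c). Including dummies, rule~1 produces launches at rate $\lambda_kv_k$. For an open class, (a) and (b) now follow from Lemma~\ref{lem:round} and $Z_k\ge\theta$. For a closed class they follow from rule~3. No duration is inspected before its launch, which gives the independence.
\end{proof}

By (a), within an epoch each server evolves as in Section~\ref{sec:prelim}, with measure $\nu_s$.

For the rest of this section, fix an epoch, shift it to $[0,\tau)$, and condition on the history $\cF$ strictly before it. Every bound will be uniform in $\cF$. Let $t_s\ge0$ be the time at which server $s$ finishes the launch inherited from earlier epochs, with $t_s=0$ if there is none. Then $R_s(0)$ is $t_s$ plus the new pause. These initial values are independent across servers, and $R_s$ is stationary on $[t_s,\tau)$. In particular,
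\[
\E I_s(t)=u_s\one\{t\ge t_s\},\qquad z_i(t):=\E Z_i(t)=\sum_s\pi_{is}\one\{t\ge t_s\}.
\]

\begin{lemma}\label{lem:var}
Let $t<\tau$.
\begin{enumerate}
\item[(a)] $\Var Z_i(t)\le C_\delta\chi$.
\item[(b)] Let $F_s=\E[\int I_s\,d\mu_s\mid\cG_t]$ for finite measures $\mu_s$ on $[0,\tau)$, and let $b_s\ge0$. Then
\[
\Var\sum_sb_sF_s\le\sum_sb_s^2\Var F_s+C_\delta\,\kappa\Big(\sum_sb_s\sqrt{u_s\Var F_s}\Big)^2.
\]
The same holds for $F_s=\int I_s\,d\mu_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrate \eqref{eq:rep} against $\mu_s$ and condition on $\cG_t$. This expresses $F_s$ as a function of $R_s(0)$ plus $\int_{(0,t]}\int g_s\,d\widetilde N_s$, for a bounded deterministic function $g_s(t',\sigma)$. Put
\[
G_{ks}=\lambda_ky_{ks}\int_0^t\E[g_s(t',S_k)^2]\,\one\{t'\ge t_s\}\,dt',
\qquad\text{so that}\qquad
u_s\sum_kG_{ks}\le\Var F_s.
\]
For $s\ne s'$, only launches containing both servers contribute to $\Cov(F_s,F_{s'})$. Let $q_{ss'}=\sup_{t'<\tau}\E[I_s(t')I_{s'}(t')]$. Lemma~\ref{lem:rates}(b) and Cauchy--Schwarz give
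\begin{equation}\label{eq:cov}
|\Cov(F_s,F_{s'})|\le\frac{q_{ss'}}\theta\sum_k\sqrt{y_{ks}G_{ks}}\,\sqrt{y_{ks'}G_{ks'}}.
\end{equation}

First take $F_s=I_s(t)$. Then $G_{ks}\le\lambda_ky_{ks}\E\Delta_s(S_k)$, so Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:G}
\sum_kG_{ks}\le1,\qquad G_{ks}\le a_ky_{ks}.
\end{equation}
Insert the first bound in \eqref{eq:cov}, use $y_{ks}/\theta\le1-\delta/4$, and take the supremum over $t$. We get $q_{ss'}\le u_su_{s'}+(1-\delta/4)q_{ss'}$, that is,
\[
q_{ss'}\le4u_su_{s'}/\delta.
\]
Since $\theta\ge3/4$, for general $F_s$ the bound \eqref{eq:cov} now yields
\begin{equation}\label{eq:master}
\Var\sum_sb_sF_s\le\sum_sb_s^2\Var F_s+\frac6\delta\sum_k\Big(\sum_sb_su_s\sqrt{y_{ks}G_{ks}}\Big)^2.
\end{equation}
Part (b) follows from $y_{ks}\le2\kappa$ and Minkowski's inequality over $k$. Its last sentence follows by letting $t\uparrow\tau$.

For (a), take $b_s=w_{is}$ and $F_s=I_s(t)$ in \eqref{eq:master}, and use the second bound in \eqref{eq:G}:
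\[
\Var Z_i(t)\le\sum_sw_{is}\pi_{is}+\frac6\delta\sum_ka_k\Big(\sum_s\pi_{is}y_{ks}\Big)^2.
\]
This is at most $C_\delta\chi$, because $\pi_{is}\le2x_{is}/m_i$ and $y_{ks}\le2x_{ks}/\eps_s$.
\end{proof}

\subsubsection*{From fluctuations to queues}

The cost of launches that cross epoch boundaries is measured by
\[
\psi(\tau)=\max_k\frac{\E[S_k\min(1,S_k/\tau)]}{\E S_k}.
\]
By dominated convergence, $\psi(\tau)\to0$ as $\tau\to\infty$. Under \eqref{eq:M}, $\psi(\tau)\le\tau_0/\tau$. The next lemma is proved in Appendix~\ref{app:queue}.

\begin{lemma}\label{lem:queue}
Let $\psi(\tau)\le\delta^2\eps/250$. Suppose that in every epoch, for every history,
\[
\sup_{t<\tau}\Var Z_i(t)\le V_0,\qquad
\frac1\tau\int_0^\tau\Pr\big(|Z_i(t)-z_i(t)|>\delta/8\big)\,dt\le\varphi\le\frac{\delta\eps}9.
\]
Then $Q_i$ is tight on average and $P_i\le C_\delta(\sqrt{V_0}+\psi(\tau))$. Suppose in addition that \eqref{eq:M} holds and that, for every history and all $t<\tau$,
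\[
\Var\int_0^\tau Z_i\le V_1\tau,\qquad
\Var\,\E\Big[\int_t^\tau Z_i\Bigm|\cG_t\Big]\le V_2.
\]
Then
\begin{equation}\label{eq:W}
W_i\le C_\delta\bigg(\frac{\tau_0^2}{\eps\tau}+\frac{V_1+\varphi\tau}{\eta_i}+\sqrt{\frac{V_2+\varphi\tau^2}{\eta_i}}\bigg).
\end{equation}
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:overlap} (Small Overlap)}

Choose $\tau$ with $\psi(\tau)\le(\chi\eps)^{1/4}$. Under \eqref{eq:M}, take $\tau=\tau_0(\chi\eps)^{-1/4}$. By Lemma~\ref{lem:var}(a) and Chebyshev's inequality, we may take $V_0$ and $\varphi$ at most $C_\delta\chi$. Since $\chi\le c_\delta\eps^3$, the hypotheses of Lemma~\ref{lem:queue} hold when $c_\delta$ is small. This gives stability and $P_Q\le C_\delta\chi^{1/4}$.

By Cauchy--Schwarz we may take $V_1=V_0\tau$ and $V_2=V_0\tau^2$. With $\eta_i\ge\delta\eps/3$ and $\chi\le\eps$, the bound \eqref{eq:W} becomes
\[
W\le C_\delta\Big(\frac{\tau_0^2}{\eps\tau}+\tau\sqrt{\chi/\eps}\Big)\le C_\delta\tau_0(\chi/\eps^3)^{1/4}.\qquad\qed
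\]

\subsubsection*{Proof of Theorem~\ref{thm:all} (Arbitrary Topology)}

Use the policy with $\delta=1/2$, which is allowed because $\kappa\le c/\log2$ is small. Choose $\tau$ with $\psi(\tau)\le\kappa\eps$. Under \eqref{eq:M}, take $\tau=\tau_0/(\kappa\eps)$.

Lemma~\ref{lem:var}(b), with $F_s=I_s(t)$ and $b_s=w_{is}\le2\kappa$, gives $V_0\le C\kappa$. Lemma~\ref{lem:tail} below bounds the average deviation probability by $Ce^{-c_1/\kappa}$. If $c$ is small enough, then $\kappa\log(2/\eps)\le c$ implies both $e^{-c_1/(2\kappa)}\le\eps^3$ and $Ce^{-c_1/(2\kappa)}\le\kappa^3$. So we may take $\varphi=\kappa^3\eps^3$. Lemma~\ref{lem:queue} gives stability and $P_Q\le C\sqrt\kappa$.

Now assume \eqref{eq:M}. Let $M_s(t)=\int_{(0,t]}\int\sigma\,d\widetilde N_s$ be the compensated work given to server $s$. Balancing work, for $t_s\le t<\tau$,
\begin{equation}\label{eq:work}
\frac1{u_s}\int_t^\tau(I_s-u_s)=R_s(\tau-)-R_s(t)-\big(M_s(\tau-)-M_s(t)\big).
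\end{equation}
On this interval $\E R_s^2=\frac13u_s\int\sigma^3\nu_s(d\sigma)\le\tau_0^2/3$. Also $\E M_s(\tau-)^2\le\tau u_s\int\sigma^2\nu_s(d\sigma)\le\tau\tau_0$. Recall that $I_s=0$ before $t_s$ and that $\tau\ge\tau_0$. Hence \eqref{eq:work} gives, for all $t<\tau$,
\[
\Var\Big(\frac1{u_s}\int_0^\tau I_s\Big)\le C\tau\tau_0,\qquad
\Var\,\E\Big[\frac1{u_s}\int_t^\tau I_s\Bigm|\cG_t\Big]\le C\tau_0^2.
\]
In the second bound the martingale increment has conditional mean zero and drops out.

Apply Lemma~\ref{lem:var}(b) to these variables with $b_s=\pi_{is}$. By \eqref{eq:pi}, $\sum_s\pi_{is}u_s\le C\eta_i$. Together with $\pi_{is}\le2\kappa u_s$ and Cauchy--Schwarz, this gives
\[
\sum_s\pi_{is}^2+\kappa\Big(\sum_s\pi_{is}\sqrt{u_s}\Big)^2\le C\kappa\eta_i.
\]
So we may take $V_1=C\kappa\eta_i\tau_0$ and $V_2=C\kappa\eta_i\tau_0^2$. Finally, $\tau_0^2/(\eps\tau)=\kappa\tau_0$, $\varphi\tau\le\kappa\eps\tau_0$ and $\varphi\tau^2=\kappa\eps\tau_0^2$. Since $\eps\le6\eta_i$, the bound \eqref{eq:W} gives $W\le C\tau_0\sqrt\kappa$. \qed

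\subsubsection*{Lemma~\ref{lem:tail} (needed in the proof of Theorem~\ref{thm:all})}

Closed classes waste capacity, so in heavy traffic they must be much rarer than Chebyshev's inequality guarantees. The difficulty is that the quadratic variation driving $Z_i$ is itself random. We handle it by bounding, all at once, a family of averages that is large enough to control its own quadratic variations.

\begin{lemma}\label{lem:tail}
Let $\delta=1/2$ and $\kappa\le2^{-11}$. With $c_1=2^{-17}$,
\[
\frac1\tau\int_0^\tau\Pr\big(|Z_i(t)-z_i(t)|>1/16\big)\,dt\le Ce^{-c_1/\kappa}.
\]
\end{lemma}

\begin{proof}
Drop the index $i$. We have $w_s\le2\kappa$ and $y_{ks}/\theta\le2\kappa$. For a family $\mu=(\mu_s)$ of sub-probability measures on $[0,\infty)$, put
\[
U^\mu(t)=\sum_sw_s\int_{[0,t]}I_s(t-r)\,\mu_s(dr),\qquad
\Xi=\sup_\mu\frac1\tau\int_0^\tau\E\Big(|U^\mu(t)-\E U^\mu(t)|-\frac1{32}\Big)_+^2dt.
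\]
Then $\Xi<\infty$ and $\E U^\mu(t)\le2$. Point masses at $0$ give $U^\mu=Z$. By Markov's inequality it suffices to prove $\Xi\le8e^{-c_1/\kappa}$.

Fix $\mu$ and $t$. By \eqref{eq:rep}, $U^\mu(t)-\E U^\mu(t)=M_0+M$. Here $M_0$ is a sum of independent centered terms determined by the pauses. Its $s$th term is bounded by $w_s$ and has variance at most $w_s^2u_s$. The variable $M$ is a compensated sum over launches in $(0,t]$. A launch at time $t'$, with server set $A$ and duration $\sigma$, contributes
\[
J=\sum_{s\in A}w_sg_s(t-t',\sigma),\qquad
g_s(r,\sigma)=\int\big(p_s(r-r'-\sigma)-p_s(r-r')\big)\mu_s(dr').
\]
Let $e_s(r)=\int g_s(r,\sigma)^2\nu_s(d\sigma)$. Jensen's inequality and Lemma~\ref{lem:energy} give $\int_0^\infty e_s\le1$. So $e=(e_s(r)\,dr)_s$ is another admissible family, and it does not depend on $t$. Define
\[
Y(t')=\sum_sw_s\int_0^{t'}I_s(r)\,e_s(t-r)\,dr,\qquad\text{so that}\qquad Y(t)=U^e(t).
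\]

\emph{Step 1: jump sizes.}
Let $L=\sum_{s\in A}w_s$. Since $|g_s|\le1$, we have $|J|\le L$ and $J^2\le L\sum_{s\in A}w_sg_s^2$. For $h\ge0$, the function $Le^{hL}$ is a multilinear polynomial with nonnegative coefficients in the indicators $\one\{s'\in A\}$. By Lemma~\ref{lem:rates}(b), the compensator of $\sum J^2e^{h|J|}$ therefore has increments at most
\begin{equation}\label{eq:comp}
\max_s\E\big[L_se^{hL_s}\big]\,dY(t'),\qquad L_s=w_s+\sum_{s'\ne s}w_{s'}\xi_{s'}.
\end{equation}
This expectation is only over independent Bernoulli variables $\xi_{s'}$ with means $2\kappa I_{s'}(t')$.

Always $\E L_s\le2\kappa(1+Z(t'))$. If $Z(t')\le3$ and $h\le1/(20\kappa)$, then
\[
\frac{d}{dh}\log\E e^{hL_s}\le2\kappa+6\kappa e^{1/10}\le9\kappa,
\qquad\text{so}\qquad
\E[L_se^{hL_s}]\le9\kappa e^{9/20}\le15\kappa.
\]

\emph{Step 2: good times.}
Split $M=M_{\rm g}+M_{\rm b}$, where $M_{\rm g}$ is the compensated sum over the predictable set of times with $Z(t'-)\le3$ and $Y(t')\le3$. This set has $dY$-measure at most $3$. Use $e^x-1-x\le\frac12x^2e^{|x|}$, the bound \eqref{eq:comp} and the exponential supermartingale of a compensated jump process. For $0\le h\le1/(20\kappa)$ we obtain
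\[
\E e^{\pm h(M_0+M_{\rm g})}\le\exp(3h^2\kappa+23h^2\kappa)\le\exp(32h^2\kappa),
\]
where the term $3h^2\kappa$ accounts for $M_0$. Take $h=2^{-11}/\kappa\ge1$ and use $x_+^2\le e^{hx}$:
\begin{equation}\label{eq:good}
\E\big(|M_0+M_{\rm g}|-1/32\big)_+^2\le2e^{-h/32+32h^2\kappa}=2e^{-c_1/\kappa}.
\end{equation}

\emph{Step 3: bad times.}
By \eqref{eq:comp} with $h=0$,
\[
\E M_{\rm b}^2\le3\kappa\,\E\int_0^tZ(t')\one\{Z(t')>3\}\,dY(t')+8\kappa\,\E\big(U^e(t)-3\big)_+.
\]
Average over $t\in[0,\tau)$ and exchange the two time integrals. Since $\int e_s\le1$, the average of the first expectation is at most $\tau^{-1}\int_0^\tau\E[Z^2\one\{Z>3\}]$. For $x>3$ we have
\[
x^2\le10\,(x-2-1/32)^2,\qquad x-3\le(x-2-1/32)^2.
\]
Both $Z$ and $U^e$ have mean at most $2$. Hence the average of $\E M_{\rm b}^2$ is at most $38\kappa\Xi$.

Combining this with \eqref{eq:good} and taking the supremum over $\mu$ gives $\Xi\le4e^{-c_1/\kappa}+76\kappa\Xi$. As $76\kappa\le1/2$, we conclude that $\Xi\le8e^{-c_1/\kappa}$.
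\end{proof}

\section{Proofs for the Necessary Condition and the Corollaries}

\subsubsection*{Proof of Theorem~\ref{thm:nec} (Necessary Condition)}

Take a sequence $T\to\infty$ along which two families of averages converge. Let $\iota_s$ be the limiting expected fraction of time that $s$ is idle. Let $\lambda_ix^0_{is}$ be the limiting expected rate of class~$i$ jobs that start on arrival and use $s$. Such a job must find $s$ idle, and arrivals are Poisson. Hence
\begin{equation}\label{eq:pasta}
x^0_{is}\le\iota_s,\qquad\sum_sx^0_{is}\ge m_i(1-P_i).
\end{equation}

(a) A service time is independent of the decision to start the job. Truncate service times at a level $L$, so that the edge effect at $T$ is at most $L$ per server, and then let $L\to\infty$. This gives $\sum_ka_kx^0_{ks}\le1-\iota_s$. Therefore
\[
x^0_{is}+\sum_ka_kx^0_{ks}\le1\quad\text{for all }i,s.
\]
We may assume $P_Q<1$. Rescale row $i$ of $x^0$ to have sum $m_i$. By \eqref{eq:pasta}, each scale factor is at most $1/(1-P_Q)$. The resulting allocation shows $\ell^*\le1/(1-P_Q)$.

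(b) Let $Q=\sum_iQ_i$. By stability, for each $\beta>0$ there are $q$ and arbitrarily large $T$ with $\Pr(Q(T)>q)\le\beta$. Since $Q(T)$ is at most the number of arrivals, Cauchy--Schwarz gives $\liminf_T\E Q(T)/T=0$. Choose the sequence above so that $\E Q(T)/T\to0$.

Along it, class~$i$ jobs start at rate $\lambda_i$, and the same truncation gives $\sum_s\iota_s\le n(1-\rho)$. By \eqref{eq:pasta} and balance,
\[
\sum_i\frac{a_im_i}{d_i}\,m_i(1-P_i)\le\sum_i\frac{a_im_i}{d_i}\sum_{s\in N_i}\iota_s=\rho\sum_s\iota_s\le\rho n(1-\rho).
\]
Divide by $\rho n$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:sharp}}

The negative statement follows from Theorem~\ref{thm:nec}(a). Now suppose $\ell^*\le1-\delta$ for all large $n$, and take an optimal allocation. Then $\eps\ge\delta$, and $x_{is}\le\eps_s-\delta\le(1-\delta)\eps_s$, so $\kappa\le1-\delta$. Moreover,
\[
o_{ik}\le\min\Big(1,\frac{|N_i\cap N_k|}{m_i}\Big),\qquad
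\sum_ka_ko_{ik}=\sum_s\frac{x_{is}}{m_i}\frac{\rho_s}{\eps_s}\le\frac1\delta.
\]
Split $\sum_ka_ko_{ik}^2$ according to whether $|N_i\cap N_k|>\omega_nm_i$. This gives $\chi\le2\omega_n+\omega_n/\delta\to0$, so Theorem~\ref{thm:overlap} applies.

In a regular system, the uniform allocation gives $\ell^*\le\rho+m/d$. For any allocation, the average of $x_{is}+\rho_s$ over pairs with $s\in N_i$, weighted by $a_i$, equals $m/d+\rho$. This gives the reverse inequality. \qed

\subsubsection*{Proof of Corollary~\ref{cor:heavy}}

The uniform allocation has $\kappa=\Theta(n^{\alpha+\gamma-\zeta})$ and $\log(2/\eps)=O(\log n)$. So (a) follows from Theorem~\ref{thm:all}. For (b), keep only the classes with $m_i\ge c'n^\gamma$ in Theorem~\ref{thm:nec}(b). Over these classes, $\sum f_i(1-P_i)=O(n^{\zeta-\alpha-\gamma})\to0$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:robust}}

The allocations of the modified system are the arrays $bx$, where $x$ is an allocation of the original system. Their server loads are $r\rho_s$. Under (ii), $bx$ eventually has slack at least $(1-r)/2$, and its $\kappa$ tends to $0$. Theorem~\ref{thm:all} gives (i).

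Under (i), Theorem~\ref{thm:nec}(a) gives, for each $b$ and $r$, allocations with $\max_{i,s}(bx_{is}+r\rho_s)\le1+o(1)$. Letting $b\to\infty$ and $r\to1$ sufficiently slowly with $n$ gives (ii). \qed

\begin{remark}
We verify the two examples of the introduction. Consider a single class with $d=4m$ private servers, so that $\ell^*=\rho+1/4$. The number of jobs in service that started on arrival is at most $4$. It is also at most the population of the infinite-server queue with the same input. With $Y$ Poisson of mean $4\rho$, this gives $4\rho(1-P_i)\le\E\min(Y,4)<4\rho$, for every $m$. So the overlap hypothesis cannot be dropped from Corollary~\ref{cor:sharp}.

Next let the servers be the points of the affine plane over a field with $d=4m$ elements. Let each line be a class, with equal values of $a_i$. Distinct lines share at most one point, and $a_i=O(1/d)$. The sequence is regular and diffuse as $d\to\infty$, so its critical load is $3/4$.
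\end{remark}

\section{Conclusion and Future Work}

On diffuse topologies, one linear program decides whether multi-server jobs can have zero queueing, except at its critical value. On arbitrary topologies the same constraint suffices with a wider margin, and for regular systems this fixes the heavy-traffic exponents. The following questions remain open.

\begin{enumerate}
\item[(1)] Can the factor $\log(2/\eps)$ be removed from Theorem~\ref{thm:all}? It is used only to control the capacity lost while a class is closed.
\item[(2)] What is the exact criterion when overlaps are large and $\kappa$ is a constant, or for unbalanced systems in heavy traffic?
\item[(3)] Can the same thresholds be reached without knowing the arrival rates and service distributions? How close does a local version of FCFS come?
\item[(4)] What replaces $\ell^*$ when a job needs a particular shape, such as a contiguous block, instead of any $m_i$ compatible servers?
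\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}

Drop the index $i$ and return to the full time axis. Let $\cF_l$ be the history before epoch $l$, which is $[l\tau,(l+1)\tau)$. For $t$ in that epoch, $z(t)=\E[Z(t)\mid\cF_l]$. Let $O_s(t)$ indicate that $s$ is in a launch begun in an earlier epoch, and let $O=\sum_s\pi_sO_s$. Then $z=1+\eta-O$. Define
\[
\Gamma_\beta f(t)=\sup_{0\le t'\le t}\int_{t'}^t(f-\beta).
\]
Then $B=\Gamma_0(1-v)$, and $\Gamma_{\beta+\beta'}(f+f')\le\Gamma_\beta f+\Gamma_{\beta'}f'$.

\medskip\noindent\textbf{Step 1: launches that cross an epoch boundary.}
Fix $s$. Let $H_l$ be the time remaining at $(l+1)\tau$ of a launch on $s$ begun in epoch $l$, or $0$ if there is none. By Lemma~\ref{lem:rates}(a),
\[
\Pr(H_l>r\mid\cF_l)\le u_s\int_0^\tau\nu_s((r+t,\infty))\,dt.
\]
So the $H_l$ can be coupled below i.i.d.\ copies of a variable $H$ whose tail is the right-hand side. Integrating gives $\E H\le\tau\psi(\tau)$ and, under \eqref{eq:M}, $\E H^2\le\tau_0^2/3$. In particular, the long-run average of $\E O$ is at most $2\psi(\tau)$.

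Let $\beta_0=\delta^2\eps/125$, so that $\E H\le\beta_0\tau/2$. The process $\Gamma_{\beta_0}O_s$ is at most the workload of a queue that receives work $H_l$ at time $(l+1)\tau$ and drains at rate $\beta_0$. This queue is dominated by a stable D/G/1 queue, so $\Gamma_{\beta_0}O_s$ is tight on average.

Under \eqref{eq:M}, Kingman's bound \cite{King} shows that the mean work $\bar w$ found by an arrival to the D/G/1 queue satisfies
\[
\bar w\le\frac{\Var H}{2(\beta_0\tau-\E H)}\le\frac{\E H^2}{\beta_0\tau}.
\]
Its time-average workload is therefore
\begin{equation}\label{eq:over}
\frac{\bar w\,\E H+\E H^2/2}{\beta_0\tau}\le\frac{\E H^2}{\beta_0\tau}\le C_\delta\frac{\tau_0^2}{\eps\tau}.
\end{equation}

\medskip\noindent\textbf{Step 2: the queueing probability.}
An arrival waits with probability $(1-v)^+$. A closed class has $1-Z>\delta/4$, so in all cases
\[
(1-v)^+\le\frac4\delta(1-Z)^+\le\frac4\delta\big(O+|Z-z|\big).
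\]
Averaging over time gives $P_i\le C_\delta(\psi(\tau)+\sqrt{V_0})$.

\medskip\noindent\textbf{Step 3: splitting the backlog.}
Let $D=\one\{|Z-z|>\delta/8\}$, and let $\bar D(t)=\E[D(t)\mid\cF_l]$ in epoch $l$. Put $X=(z-Z)+(D-\bar D)$, so that $X\le3$. If $Z<\theta$, then $O>\delta/8$ or $D=1$. Thus $Z-v\le8O/\delta+D$, and
\[
1-v\le-\eta+\frac9\delta O+\bar D+X.
\]
By \eqref{eq:pi}, $(9/\delta)\beta_0\sum_s\pi_s\le\eta/3$. With $\beta=\eta/3$, it follows that
\begin{equation}\label{eq:split}
B\le\frac9\delta\sum_s\pi_s\Gamma_{\beta_0}O_s+\Gamma_\beta\bar D+\Gamma_\beta X.
\end{equation}
The integral of $\bar D$ over any epoch is at most $\varphi\tau\le\beta\tau$. Only the two partial epochs at the ends of an interval can contribute positively, so $\Gamma_\beta\bar D\le2\varphi\tau$.

\medskip\noindent\textbf{Step 4: the centered term.}
For $t$ in epoch $l$, let
\[
\xi(t)=\E\Big[\int_t^{(l+1)\tau}X\Bigm|\cG_t\Big],\qquad M(t)=\int_0^tX+\xi(t).
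\]
Since $\E[X(t)\mid\cF_l]=0$ in epoch $l$, the process $M$ is a martingale. Because $X$ is bounded, there are finite $V_1',V_2'$ with $\E M(t)^2\le V_1'(t+\tau)$ and $\E\xi(t)^2\le V_2'$ for all $t$. Under the additional hypotheses of the lemma, we may take
\[
V_1'=2(V_1+\varphi\tau),\qquad V_2'=2(V_2+\varphi\tau^2).
\]

Let $\Lambda(t)=\sup_{t'\le t}[M(t)-M(t')-\beta(t-t')/2]$. Reflection at zero cannot increase a square, so It\^o's formula gives
\[
\Lambda(T)^2\le2\int_0^T\Lambda(t-)\,dM(t)-\beta\int_0^T\Lambda(t)\,dt+[M]_T.
\]
Hence the long-run average of $\E\Lambda$ is at most $V_1'/\beta$.

In the supremum defining $\Gamma_\beta X(t)$, round $t'$ up to the grid $t,t-h,t-2h,\dots$, where $h>0$. This costs at most $3h$, so
\[
\Gamma_\beta X(t)\le3h+\Lambda(t)+|\xi(t)|+\sum_{0\le j\le t/h}\big(\xi(t-jh)-\beta jh/2\big)^+.
\]
Integrate over $t\le T$, shift time in each summand, and use $\sum_{j\ge0}(x-\beta jh/2)^+\le|x|+x^2/(\beta h)$. The long-run average of $\E\Gamma_\beta X$ is then at most
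\[
3h+\frac{V_1'}\beta+2\sqrt{V_2'}+\frac{V_2'}{\beta h}.
\]
Minimizing over $h$ and using $\beta\le1$ bounds this by $V_1'/\beta+6\sqrt{V_2'/\beta}$.

Every term on the right of \eqref{eq:split} is now tight on average. By Lemma~\ref{lem:rates}(c), so is $Q_i$, and $\E Q_i=\lambda_i\E B$. Adding the bounds from \eqref{eq:over}, Step~3 and Step~4 proves \eqref{eq:W}. \qed

\end{document}
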